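\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}

\title[Total variation universality in the spiked Wigner model]{Total variation universality of the spectrum in the spiked Wigner model under a Doeblin condition}
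\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint law of all $N$ eigenvalues of
\[
X=\sum_{i=1}^k\lambda_iu_iu_i^\top+\frac{\sigma}{\sqrt N}W,
\]
where $k$ and the $\lambda_i$ are fixed, the $u_i$ are delocalised, and $W$ is a real Wigner matrix with all moments finite. Our only regularity assumption is that the diagonal and off-diagonal laws each dominate a positive multiple of Lebesgue measure on some interval. Most of their mass may sit on atoms. If two such noise matrices share $K\ge4$ off-diagonal and $K-2$ diagonal moments, we prove that the spectra are within $O(N^{(3-K)/2+\varepsilon})$ in total variation, and that the exponent $(3-K)/2$ is optimal. Without moment matching, the spectrum is mutually contiguous with that of the spiked GOE model. Under these assumptions, an eigenvalue-based model selection criterion is therefore weakly consistent if and only if it is so under Gaussian noise, and no such criterion can count spikes below the BBP threshold. The proof undoes a change in one entry by a small movement of the other entries that restores every eigenvalue exactly.
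\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Criteria for selecting the rank of a signal are usually derived from a Gaussian likelihood and then used on data that are not Gaussian. This is how the Akaike Information Criterion (AIC) is treated in high-dimensional principal components analysis \cite{BCF}. Mukherjee \cite{Muk} takes the same route in the \emph{spiked Wigner model}. He derives AIC-type scores under noise from the Gaussian Orthogonal Ensemble (GOE), notes that they depend only on the eigenvalues, and relies on universality for other noise laws. Each such argument needs the universality of the particular statistics that the criterion uses. One would like to know whether the practice is sound for \emph{every} function of the eigenvalues.

The question also decides whether these criteria can be improved. They work down to the Baik--Ben Arous--P\'ech\'e (BBP) threshold, and under Gaussian noise no eigenvalue-based test reliably detects a weaker spike \cite{MRZ}. Under non-Gaussian noise, the entries of the matrix do reveal weaker spikes. If the noise law has an atom, they reveal a spread-out spike of any positive strength \cite[Theorem G.1]{PWBM}. Tests based on linear spectral statistics are understood \cite{CL}, but this leaves open how much of the extra information survives in the fine structure of the spectrum.

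The usual universality theorems do not answer these questions. The Four Moment Theorem of Tao and Vu \cite{TV} compares smooth functions of a small number of eigenvalues, at scales not far below their spacing. Finer or more global observables have been reached for more regular noise. Bourgade \cite{Bou} treats the smallest gaps for smooth entry densities, using the reverse heat flow of \cite{EPRSY}. Bourgade, Lopatto and Zeitouni \cite{BLZ} compare the maximum of the log-characteristic polynomial with that of the GOE up to a tight error, provided the noise has a Gaussian component of fixed size. Closest to our topic, Chen and Li \cite{ChenLi} show that a matrix law with vanishing low-degree advantage against the GOE has a spectrum close to the GOE spectrum in total variation, once a fixed amount of Gaussian noise has been added.

In this article, we compare entire spectra in total variation without adding noise and without assuming that the entries have a density. We ask that each entry law have all moments and dominate a multiple of Lebesgue measure on one interval, and that the spikes be fixed and delocalised. We show that the spectrum then has, up to an error smaller than any prescribed power of $N$, the same law as under a noise matrix with a Gaussian component of fixed size (Theorem~\ref{thm:replace}). From this we obtain a moment matching theorem with the optimal exponent for every number $K\ge 4$ of moments (Theorem~\ref{thm:rate}), and contiguity to the spiked GOE model with no matching (Theorem~\ref{thm:contig}). Purely atomic laws, such as random signs, are excluded, and the conclusions are false for them.

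The main step uses the continuous part of the noise to cancel the effect of one entry on all $N$ eigenvalues at once. Several of its ingredients come from elsewhere. Splitting a smooth component off a law and integrating by parts in it is the method of Bally and Caramellino \cite{BC} for sums of independent vectors. The cancellation is a quantitative form of the strong spectral property of \cite{SSP}. We use a smooth frequency cut-off as in quasi-adiabatic continuation \cite{HW}, and a partition argument of Pisier \cite{Pis}. The difficulty particular to our problem is that the set of entries that may be moved depends on the matrix. We handle it with signed weights, chosen so that this dependence is invisible to polynomials of high degree. The later steps use the Schrieffer--Wolff expansion \cite{BDL} and the coupling of Dyson Brownian motions from \cite{BEYY}.

Section~\ref{sec:set-up} describes the model, recalls what we need from random matrix theory and states the main results. Section~\ref{sec:selection} draws the consequences for model selection, and Section~\ref{sec:conc} lists open questions. All proofs are in Appendix~\ref{sec:proofs}.

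\section{Set-up and main results}\label{sec:set-up}
For a symmetric matrix $X$, let $\ell(X)=(\ell_1,\ldots,\ell_N)$ be its eigenvalues in decreasing order and $\|X\|$ its operator norm. We write $\dtv$ for the total variation distance between the laws of two random vectors. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

\subsection{The spiked Wigner model}
By a \emph{Wigner matrix} we mean a real symmetric $N\times N$ matrix $W$ with independent entries on and above the diagonal, having a law $\mu_1$ off the diagonal and a law $\mu_2$ on it. Both laws are fixed and centred, with finite moments of all orders. The variance of $\mu_1$ is $1$ and that of $\mu_2$ is positive. The laws need not be symmetric. If $\mu_1=\cN(0,1)$ and $\mu_2=\cN(0,2)$, then $G=W/\sqrt N$ is a GOE matrix. For a fixed $\sigma>0$, the model is
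\begin{equation}\label{eq:model}
X=A+\frac{\sigma}{\sqrt N}W,\qquad A=\sum_{i=1}^k\lambda_iu_iu_i^\top,
\end{equation}
with deterministic orthonormal vectors $u_i$. The BBP threshold is $\sigma$.

\begin{assumption}[Doeblin condition]\label{as:noise}
For $j=1,2$, there are a non-empty open interval $I_j$ and a constant $c_j>0$ such that $\mu_j(B)\ge c_j\,\mathrm{Leb}(B\cap I_j)$ for all Borel sets $B$.
\end{assumption}

\begin{assumption}[Fixed, delocalised spikes]\label{as:signal}
The rank $k\ge0$ and the eigenvalues $\lambda_1\ge\cdots\ge\lambda_k>0$ do not depend on $N$, and $\max_i\|u_i\|_\infty=O(N^{-1/4})$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:noise} holds for uniform, centred exponential and Laplace noise, for censored or zero-inflated Gaussian noise, and for every mixture giving positive weight to one of these. Some condition of this kind is necessary. If $\mu_2$ is purely atomic, then so is the law of $\tr X$, and the law of $\ell(X)$ is singular with respect to its Gaussian counterpart. Some delocalisation is also necessary in Theorem~\ref{thm:rate}, because the fluctuations of the outlier created by a coordinate vector depend on the whole of $\mu_2$ \cite{CDF}.
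\end{remark}

\subsection{Random matrix theoretic results}
Let $\varrho$ be the semi-circle law on $[-2,2]$, let $m(z)=\int(z-x)^{-1}\varrho(dx)$, and define $\gamma_i\in[-2,2]$ by $\varrho([\gamma_i,2])=i/N$. Recall that $m+1/m=z$ and $|m|\le1$. We use the following known facts.

\begin{proposition}\label{prop:known}
Let $\sqrt NH$ be symmetric with independent centred entries on and above the diagonal. Suppose that the off-diagonal variances are $1$, that the diagonal variances are equal and bounded away from $0$, and that the moments of each order are uniformly bounded. Fix a small $\varepsilon>0$ and $C_0>0$.
\begin{enumerate}
\item[(a)] W.o.p., $\max_i|\ell_i(H)-\gamma_i|\le N^{-2/3+\varepsilon}$.
\item[(b)] For deterministic unit vectors $v,v'$, w.o.p.,
\[
|v^\top(z-H)^{-1}v'-m(z)v^\top v'|\le N^\varepsilon(Nd)^{-1/2}
\]
for all $|z|\le C_0$ such that either $d:=|\Im z|\ge N^{-1+3\varepsilon}$ or $d:=|\Re z|-2\ge N^{-3/5}$.
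\item[(c)] For non-real $z$ with $|z|\le C_0$, $\bE[(z-H)^{-1}]_{ii}=m(z)+O(N^{-1}|\Im z|^{-6})$.
\item[(d)] If $A$ has fixed rank and fixed eigenvalues, and $\lambda_i>1$, then $\sqrt N(\ell_i(A+H)-\lambda_i-\lambda_i^{-1})$ is tight.
\end{enumerate}
\end{proposition}

Part (a) is the rigidity theorem \cite{EYY,EKYY} and part (b) is the isotropic local law \cite[Theorems 2.12 and 2.15]{BEKYY}. Both are applied after rescaling $H$ by a factor $1+O(1/N)$. Parts (c) and (d) are equation (2.5) and Theorem 1.2 of \cite{PRS}.

\subsection{Results on the law of the spectrum}
Our first result says that, as far as the eigenvalues are concerned, the noise may be assumed to contain a Gaussian component of fixed size.

\begin{theorem}\label{thm:replace}
Suppose that Assumptions~\ref{as:noise} and \ref{as:signal} hold, and let $D>0$. For every sufficiently small fixed $t>0$, there is a Wigner matrix $W^\circ$ with finitely supported entry laws such that
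\[
X^*=A+\sigma\Big(\sqrt{1-t}\,\frac{W^\circ}{\sqrt N}+\sqrt t\,G\Big),
\]
with $G$ an independent GOE matrix, satisfies $\dtv(\ell(X),\ell(X^*))=O(N^{-D})$.
\end{theorem}

Thus a limit theorem for the eigenvalues that is known when the entries are finite Gaussian mixtures holds under Assumption~\ref{as:noise}, however irregular the statistic. The Poisson limit for the smallest gaps in \cite{Bou} is an example.

\begin{theorem}\label{thm:rate}
Let $W$ and $W'$ satisfy Assumption~\ref{as:noise}, and define $X$ and $X'$ by \eqref{eq:model} with the same $A$ satisfying Assumption~\ref{as:signal}. Let $K\ge4$. Suppose that the off-diagonal laws have the same first $K$ moments and the diagonal laws have the same first $K-2$ moments.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$,
\[
\dtv(\ell(X),\ell(X'))=O\big(N^{(3-K)/2+\varepsilon}\big).
\]
\item[(b)] Let $A=0$. If the diagonal moments of order $K-1$ differ, or if $K$ is odd and the off-diagonal moments of order $K+1$ differ, then $\dtv(\ell(X),\ell(X'))\ge cN^{(3-K)/2}$ for some $c>0$ and all large $N$.
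\end{enumerate}
\end{theorem}

\begin{remark}
Take
\[
\mu_1=0.99\,\big(\tfrac16\delta_{-\sqrt3}+\tfrac23\delta_0+\tfrac16\delta_{\sqrt3}\big)+0.01\,\cN(0,1),
\]
and let $\mu_2$ be its dilation by $\sqrt2$. About two thirds of the entries of $W$ are zero. Nevertheless, by Theorem~\ref{thm:rate} with $K=5$, the total variation distance between the spectra of $W/\sqrt N$ and of the GOE is $N^{-1+o(1)}$.
\end{remark}

When the fourth moments differ, so do the limit laws of $\tr X^2$ after centring, and the distance does not tend to zero. What remains true is contiguity. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both.

\begin{theorem}\label{thm:contig}
Suppose that Assumptions~\ref{as:noise} and \ref{as:signal} hold. Let $X'=A'+\sigma G$, where $A'$ also satisfies Assumption~\ref{as:signal}, possibly with another rank. Suppose that $A$ and $A'$ have the same eigenvalues in $[\sigma,\infty)$, counted with multiplicity.
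\begin{enumerate}
\item[(a)] The laws of $\ell(X)$ and $\ell(X')$ are mutually contiguous.
\item[(b)] For every $D>0$, there are $c,C>0$ such that for all $N$ and all Borel sets $B\subset\bR^N$,
\[
\bP(\ell(X)\in B)\le C\,\bP(\ell(X')\in B)^c+CN^{-D}.
\]
\end{enumerate}
\end{theorem}

\section{Estimating the number of spikes under non-Gaussian noise}\label{sec:selection}
Call an estimator $\hat k$ \emph{spectral} if it is a measurable function of $\ell(X)$. The AIC-type, soft-AIC and scree plot estimators of \cite{Muk} are spectral, whether $\sigma$ is known or estimated. As in that paper, $\hat k$ is weakly consistent if $\bP(\hat k=k)\to1$, and strongly consistent if $\hat k\to k$ almost surely.

\begin{corollary}\label{cor:selection}
Suppose that Assumptions~\ref{as:noise} and \ref{as:signal} hold, and let $\hat k$ be spectral.
\begin{enumerate}
\item[(a)] $\hat k$ is weakly consistent under \eqref{eq:model} if and only if it is weakly consistent under the spiked GOE model $A+\sigma G$.
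\item[(b)] If $\hat k=k$ w.o.p.\ under the spiked GOE model, then $\hat k$ is strongly consistent under \eqref{eq:model}, whatever the dependence between different values of $N$.
\item[(c)] If $k\ge1$ and $\lambda_k<\sigma$, then under \eqref{eq:model}, $\hat k$ cannot be weakly consistent for both of the signals $A$ and $A-\lambda_ku_ku_k^\top$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) justify analysing a spectral criterion under Gaussian noise only. Part (c) shows that the BBP threshold, which the criterion with penalty $2+\delta_N$ in \cite{Muk} attains, is a barrier for all spectral criteria, even those that know the noise law. For noise with an atom the contrast with \cite[Theorem G.1]{PWBM} is complete: the entries detect a spread-out spike of any strength, while the exact eigenvalues reliably detect none below $\sigma$.

\section{Discussion}\label{sec:conc}
Between Assumption~\ref{as:noise} and the purely atomic case lie singular continuous laws and densities that are not bounded below on any interval. We do not know whether the theorems hold for these. It would also be of interest to remove the factor $N^\varepsilon$ from Theorem~\ref{thm:rate}, to allow localised spikes in Theorem~\ref{thm:contig}, and to let $k$ grow with $N$.

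\appendix
\section{Proofs}\label{sec:proofs}
We take $\sigma=1$. Let $\cS$ be the space of real symmetric matrices with the Frobenius norm $|\cdot|$. For a position $g=\{i,j\}$, possibly diagonal, let $E_g$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. For a function $U$ of $X$, put
\[
\nabla U[B]=\frac{d}{ds}U(X+sB/\sqrt N)\Big|_{s=0},\qquad \partial_gU=\nabla U[E_g],
\]
so that $\partial_g$ is the derivative in the entry $W_g$. We write $\xi\prec r$ if $\|\xi\|_{L^p}=O(N^\varepsilon r)$ for all $p<\infty$ and $\varepsilon>0$. In every use, $r$ is a power of $N$ and $\xi$ is bounded in each $L^p$ by a power of $N$. It is then equivalent to require $|\xi|\le N^\varepsilon r$ w.o.p.\ for every $\varepsilon>0$.

The total variation distance between two spectra is the supremum of $|\bE F(X)-\bE F(X')|$ over smooth $[0,1]$-valued functions $F$ of $\tr X,\ldots,\tr X^N$. Fix such an $F$; no constant below depends on it. We pass from one noise matrix to another by replacing one entry at a time. Let $\sqrt NH$ be any intermediate noise matrix, $e$ the position being replaced, and $E=E_e$. Let $X(y)$ be $A+H$ with the noise entry $W_e$ set equal to $y$. We always take $|y|\le N^{1/4}$, so that w.o.p.
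\begin{equation}\label{eq:pert}
\|X(y)-A-H\|\le2N^{-1/4}.
\end{equation}
All estimates are uniform in the intermediate matrix, in $e$ and in $y$.

We use the following consequence of Taylor's formula and the finiteness of all moments. Suppose that $\bE F(X(y))=u(y)+O(N^{-D})$ for every $D$, that $u$ has bounded derivatives up to order $n$, and that $|u^{(n+1)}|\le r$. Then, for every $D$,
\begin{equation}\label{eq:swap}
\text{a replacement preserving $n$ moments of $W_e$ changes $\bE F$ by } O(r+N^{-D}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:replace}}
The heart of the paper is the following moment matching statement with a poor exponent.

\begin{proposition}\label{prop:many}
Let $W,W'$ satisfy Assumption~\ref{as:noise} and $A$ satisfy Assumption~\ref{as:signal}. If the first $n\ge2$ moments agree both on and off the diagonal, then $\dtv(\ell(X),\ell(X'))=O(N^{2-n/400})$.
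\end{proposition}

We first separate a smooth component from each entry and construct the signed weights.

\begin{lemma}\label{lem:weights}
There are a density $p(v)\propto\exp(-1/(r^2-v^2))$ on some interval $(-r,r)$ and integers $L_N\to\infty$ with the following property. For large $N$, each entry $W_g$ can be generated together with a label, independently over $g$, so that:
\begin{enumerate}
\item[(i)] The label declares $g$ \emph{rough} or \emph{smooth}. Given a smooth label, $W_g$ has a density $p_g$ that is a translate of $p$.
\item[(ii)] There is a function $h_g$ of the label such that $|h_g|\le\log N$, $h_g=1$ if $g$ is rough, and
\[
\bE[h_gW_g^j]=0\qquad\text{for }0\le j\le L_N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Only finitely many entry laws occur. Take $r$ small compared with all their Doeblin intervals. Given such a law $\mu$ and an integer $L$, choose distinct $\xi_0,\ldots,\xi_L$ so that each $p(\cdot-\xi_l)$ is supported in the Doeblin interval. Then $\mu\ge\pi\sum_lp(v-\xi_l)\,dv$ for some number $\pi>0$. Use a smooth label $l$ with probability $\pi$ for each $l$, and a rough label for the remaining mass.

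If $V$ has density $p$, then $\bE(\xi+V)^j$ is a monic polynomial of degree $j$ in $\xi$. By the Vandermonde determinant, there are real numbers $\alpha_l$ with
\[
\pi\sum_{l=0}^L\alpha_l\,\bE(\xi_l+V)^j=\int x^j\,\mu(dx),\qquad 0\le j\le L.
\]
Put $h_g=1-\alpha_l$ on the label $l$ and $h_g=1$ on the rough label. Finally, let $L=L_N$ grow so slowly that $|h_g|\le\log N$.
\end{proof}

We declare the position $e$ rough and set $h_e=1$. Let $\Lambda$ be the set of smooth positions, and let $h$ be the self-adjoint operator on $\cS$ that multiplies the entry at $g$ by $h_g$. \emph{The range of $1-h$ consists of matrices supported on $\Lambda$.}

Write $X=X(y)$. The subscripts $a,b,c$ refer to coordinates in an orthonormal eigenbasis of $X$. Set
\[
\eta=N^{-1/40},\qquad \kappa=(\eta\sqrt N)^{-1}=\eta^{19}.
\]

\begin{lemma}\label{lem:measures}
W.o.p., for all positions $g$ and all intervals $I$ of length $|I|\ge\eta$,
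\begin{equation}\label{eq:density}
\frac1N\#\{a:\ell_a\in I\}+\sum_{b,c:\ \ell_b-\ell_c\in I}(E_g)_{bc}^2\le C|I|,
\end{equation}
and for all smooth $f$ on $\bR^3$,
\begin{equation}\label{eq:triple}
\frac1N\sum_{a,b,c}E_{bc}^2f(\ell_a,\ell_b,\ell_c)=|E|^2\int f\,d\varrho^{\otimes3}+O(N^{-1/4}\|f\|_{C^3}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat\varrho(\tau)=\int e^{\ii\tau x}\varrho(dx)$. For $|\tau|\le N^{1/4}$, integrate Proposition~\ref{prop:known}(b) against $e^{\ii\tau z}$ around the rectangle $|\Re z|\le3$, $|\Im z|\le(1+|\tau|)^{-1}$. This gives $v^\top e^{\ii\tau H}v'=\hat\varrho(\tau)v^\top v'+O(N^{-1/4})$ w.o.p., for $v,v'$ among the coordinate vectors and the $u_i$. By Assumption~\ref{as:signal} and \eqref{eq:pert}, each column of $(X-H)e^{\ii\tau H}$ therefore has norm $O(N^{-1/4})$. Duhamel's formula yields
\[
(e^{\ii\tau X})_{ij}=\delta_{ij}\hat\varrho(\tau)+O\big((1+|\tau|)N^{-1/4}\big),
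\]
and for $|\tau|>N^{1/4}$ this is trivial.

The measures $N^{-1}\sum_a\delta_{\ell_a}$ and $\sum_{b,c}(E_g)^2_{bc}\delta_{(\ell_b,\ell_c)}$ have Fourier transforms $N^{-1}\tr e^{\ii\tau X}$ and $\tr(E_ge^{\ii\tau X}E_ge^{\ii\tau'X})$. These agree with the transforms of $\varrho$ and $|E_g|^2\varrho^{\otimes2}$ up to $O((1+|\tau|+|\tau'|)N^{-1/4})$. Testing against a smooth bump of width $\eta$ gives \eqref{eq:density}, since $N^{-1/4}/\eta\le\eta$. For \eqref{eq:triple}, we may multiply $f$ by a fixed cut-off because $\|X\|\le C$ w.o.p., and then $\int(1+|\tau|)|\hat f(\tau)|\,d\tau\le C\|f\|_{C^3}$.
\end{proof}

Fix a smooth even $\chi:\bR\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. For $\beta\in[\eta,1]$, define a self-adjoint contraction $\Psi_\beta$ on $\cS$ by
\[
(\Psi_\beta M)_{ab}=\chi\big((\ell_a-\ell_b)/\beta\big)M_{ab}.
\]
With a suitable normalisation of $\hat\chi$, we have $\Psi_\beta M=\int\hat\chi(\tau)e^{\ii\tau X/\beta}Me^{-\ii\tau X/\beta}d\tau$. Hence $\Psi_\beta$ is smooth in $X$. By Duhamel's formula, a derivative in the direction $B$ inserts into this integral the commutator $[B,\cdot\,]$ and a factor $\ii\tau/(\beta\sqrt N)$. In particular, for all $X$,
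\begin{equation}\label{eq:duhamel}
\|\nabla^j\Psi_\beta[B_1,\ldots,B_j]\|\le C_j\kappa^j|B_1|\cdots|B_j|.
\end{equation}
The next lemma shows that $1-h$ acts almost as the identity when compressed to matrices that nearly commute with $X$.

\begin{lemma}\label{lem:rip}
For $\beta\in[\eta,1]$, we have $\|\Psi_\beta h\Psi_\beta\|\prec\beta^{1/2}$.
\end{lemma}

\begin{proof}
Write $\Psi_\beta h\Psi_\beta=\sum_gT_g$, where $T_g=h_g\Psi_\beta\Pi_g\Psi_\beta$ and $\Pi_g$ is the orthogonal projection onto $E_g$. By \eqref{eq:density},
\[
v^2:=\Big\|\sum_gT_g^2\Big\|\le\max_g\,h_g^2|\Psi_\beta E_g|^2\prec\beta.
\]
Since $\|T_e\|\le v$, we may omit $g=e$. Fix an even integer $n$ and expand
\[
\bE\tr\Big(\sum_{g\ne e}T_g\Big)^n=\sum_{g_1,\ldots,g_n\ne e}\bE\tr(T_{g_1}\cdots T_{g_n}).
\]

Suppose that some $g$ occurs exactly once in a term. Conditionally on the other entries and their labels, this term is $h_g$ times a function of $W_g$ whose $j$th derivative is $O(\kappa^j\log^nN)$, by \eqref{eq:duhamel}. Taylor's formula and Lemma~\ref{lem:weights}(ii) show that its expectation is $O(N^{-D})$ for every $D$.

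By M\"obius inversion, the sum of the remaining terms is a bounded linear combination of the quantities $\bE\tr S_\pi$. Here $\pi$ is a partition of $\{1,\ldots,n\}$ without singletons, and $S_\pi$ is the sum of $T_{g_1}\cdots T_{g_n}$ over all tuples that are constant on the blocks of $\pi$. We claim that $\|S_\pi\|\le v^n$. Following \cite{Pis}, attach to each block its own tensor factor, with matrix units $\mathsf e_{gg'}$ indexed by the positions and one extra symbol $0$. Place $\sum_gT_g\otimes\mathsf e_{0g}$ at the first element of the block, $\sum_gT_g\otimes\mathsf e_{g0}$ at the last, and $\sum_gT_g\otimes\mathsf e_{gg}$ at the others. Each of these operators has norm at most $v$, and $S_\pi$ is a corner of their product. This proves the claim.

Thus $\bE\|\sum_{g\ne e}T_g\|^n\le C_nN^2\,\bE v^n+O(N^{-D})$. The lemma follows because $n$ is arbitrary.
\end{proof}

\noindent\textbf{The compensating field.}
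Put $\Psi=\Psi_\eta$ and $\Phi=\Psi^2$, so that $(\Phi M)_{ab}=\phi(\ell_a-\ell_b)M_{ab}$ with $\phi=\chi(\cdot/\eta)^2$. Let $\zeta=\tr(2\Psi h\Psi)^{200}$. By Lemma~\ref{lem:rip}, $\zeta\prec N^{-1/2}$. Where $\zeta\le1$, the operator $R=(1-\Psi h\Psi)^{-1}$ exists and has norm at most $2$. Define
\[
Y_0=\Psi R\Psi E,\qquad Y=\chi(\zeta)\,(1-h)Y_0.
\]
The matrix $Y$ is supported on $\Lambda$ and is a smooth function of $X$. Each of its derivatives is bounded by a power of $N$. By \eqref{eq:density}, $|Y|\prec\eta^{1/2}$, and $|Y_0|\le C\eta^{1/2}$ w.o.p. The definition of $R$ gives $Y_0=\Phi(E+hY_0)$, so that
\[
E-Y=(1-\Phi)(E+hY_0)\qquad\text{where }\zeta\le1/2.
\]
As $1-\phi$ vanishes near $0$, the right-hand side equals $[X,\Omega]$ for an antisymmetric $\Omega$. It is therefore tangent to the set of matrices with the same spectrum as $X$, and
\begin{equation}\label{eq:tangent}
\nabla F[E]=\nabla F[Y]\qquad\text{where }\zeta\le1/2.
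\end{equation}
This converts a derivative in the rough entry $y$ into derivatives in smooth entries. To bound the cost of integrating the latter by parts, we need a cancellation. We regard $\nabla Y$ as a linear operator on $\cS$.

\begin{lemma}\label{lem:trace}
We have $\tr(\nabla Y\circ\nabla Y)\prec\eta^{1/4}$.
\end{lemma}

\begin{proof}
We work on the event that $\zeta<1/4$ and Lemma~\ref{lem:measures} applies. For $M\in\cS$, let $\cD_M$ be the operator $B\mapsto\nabla\Phi[B]M$. Differentiating $Y_0=\Phi(E+hY_0)$, and using $(1-\Phi h)^{-1}=1+\Psi R\Psi h$, we obtain
\begin{equation}\label{eq:DY}
\nabla Y=(1+\cK)\,\cD_{E+hY_0},\qquad\cK=-h+(1-h)\Psi R\Psi h.
\end{equation}
Let $\mathsf S$ denote transposition of matrices. The integral formula for $\Phi$ shows that $\cD_M$ is the restriction to $\cS$ of $N^{-1/2}(T+\mathsf ST\mathsf S)$, where
\[
(TB)_{ac}=\sum_bB_{ab}M_{bc}\,\Delta(\ell_a,\ell_b,\ell_c),\qquad
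\Delta(x_1,x_2,x_3)=\frac{\phi(x_1-x_3)-\phi(x_2-x_3)}{x_1-x_2}.
\]

\emph{Step 1: removing $h$.} With $s=x_1-x_3$ and $s'=x_2-x_3$, we have
\[
|\Delta|\le\frac{C\,\mathbb I(\min(|s|,|s'|)\le\eta)}{\eta+|s|+|s'|}.
\]
Summing over $a$ with the help of \eqref{eq:density} gives
\begin{equation}\label{eq:HS}
\|\cD_M\|_{\HS}^2\le\frac4N\sum_{a,b,c}M_{bc}^2\Delta(\ell_a,\ell_b,\ell_c)^2\le C\sum_{b,c}\frac{\eta\,M_{bc}^2}{(\ell_b-\ell_c)^2+\eta^2}.
\end{equation}
A second use of \eqref{eq:density} gives $\|\cD_E\|_{\HS}\le C$.

Let $\beta=\eta^{1/2}$, and let $P$ be the projection onto the coordinates $(a,b)$ with $|\ell_a-\ell_b|\le\beta/2$. Then $P=P\Psi_\beta$ and $\Psi=P\Psi$. By Lemma~\ref{lem:rip}, $\|PhP\|\prec\eta^{1/4}$. Hence $\|P\cK P\|\prec\eta^{1/4}$, while $\|\cK\|\prec1$. Only triples with $\max(|s|,|s'|)>\beta/4$ contribute to $\cD_E-P\cD_EP$, so its squared Hilbert--Schmidt norm is at most $C\eta/\beta$. Since $Y_0=PY_0$, \eqref{eq:HS} also gives
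\[
\|\cD_{hY_0}\|^2_{\HS}\le C\eta^{-1}|PhY_0|^2+C\eta\beta^{-2}|hY_0|^2\prec\beta.
\]
Thus $\|\cD_{E+hY_0}-P\cD_EP\|_{\HS}\prec\eta^{1/4}$. In the trace of the square of \eqref{eq:DY}, we may now replace $\cD_{E+hY_0}$ by $P\cD_EP$, then delete $\cK$, and then delete $P$. Each step costs an error $\prec\eta^{1/4}$. It remains to bound $\tr\cD_E^2$.

\emph{Step 2: the main term.} Take $M=E$ in the definition of $T$. Since $(1+\mathsf S)/2$ projects onto $\cS$,
\[
N\tr\cD_E^2=\tr T^2+\tr(T\mathsf ST\mathsf S)+2\tr(T^2\mathsf S),
\]
where the traces on the right are over all matrices. The last two are bounded by $C\eta^{-2}(\sum_a|E_{aa}|)^2$ and $C\eta^{-2}|E|^2$, so both are $O(\eta^{-2})$. The first equals $\sum_{a,b,c}E_{bc}^2f(\ell_a,\ell_b,\ell_c)$, where
\[
f(x_1,x_2,x_3)=\Delta(x_1,x_2,x_3)\Delta(x_1,x_3,x_2),\qquad\|f\|_{C^3}\le C\eta^{-5}.
\]
By \eqref{eq:triple}, $\tr\cD_E^2=|E|^2\int f\,d\varrho^{\otimes3}+O(\eta)$.

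Put $q_1=1-\phi(x_2-x_3)$ and $w_1=(x_1-x_2)^{-1}(x_1-x_3)^{-1}$, and define $q_2,q_3,w_2,w_3$ cyclically. Then $f=(q_2-q_1)(q_3-q_1)w_1$. Because $w_1+w_2+w_3=0$, the cyclic sum of $f$ equals that of $(q_1^2+2q_2q_3)w_1$. Integrate this identity over the set where all three distances $|x_i-x_j|$ exceed a small number, and let that number tend to $0$. We have $\mathrm{p.v.}\int(x-x')^{-1}\varrho(dx')=x/2$ on $[-2,2]$, so partial fractions give $\mathrm{p.v.}\int w_1\,\varrho(dx_1)=-1/2$. The passage to the limit is justified because $q_1$ vanishes for $|x_2-x_3|\le\eta/2$ and the density of $\varrho$ is $\frac12$-H\"older. We obtain
\[
\int f\,d\varrho^{\otimes3}=-\frac12\iint(1-\phi(x-x'))^2\,d\varrho^{\otimes2}
+2\int\Big(\int\frac{1-\phi(x-x')}{x-x'}\varrho(dx')\Big)^2\varrho(dx).
\]
The first term is $-1/2+O(\eta)$. In the second, the inner integral is $x/2+O(\eta^{1/2})$, by the evenness of $\phi$ and the same H\"older continuity. The second term is therefore $1/2+O(\eta^{1/2})$, and $\tr\cD_E^2=O(\eta^{1/2})$.
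\end{proof}

\noindent\textbf{Integration by parts.}
A \emph{field} is a smooth function $U$ of $X$, depending also on the labels, whose values are symmetric matrices supported on $\Lambda$ and whose derivatives of each order are bounded by a power of $N$. Put $s_g=(\log p_g)'(W_g)$ and
\[
\delta(U)=-\sum_{g\in\Lambda}(\partial_gU_g+s_gU_g),\qquad
\Gamma(U,U')=-\sum_{g\in\Lambda}s_g'U_gU_g'+\tr(\nabla U\circ\nabla U').
\]
Every derivative of $\log p$ has all moments under $p$, so $\max_g|s_g^{(j)}|\prec1$ for each $j$. Condition on the labels and the rough entries, and integrate by parts in the smooth entries. This gives
\begin{equation}\label{eq:ibp}
\bE\,\nabla Z[U]=\bE\,Z\delta(U)
\end{equation}
whenever $Z$ is a polynomial in the $s_g^{(j)}$ with smooth coefficients, the expectations being conditional ones. There are no boundary terms, since $p$ decays faster than any power at $\pm r$. The chain rule gives, for fields $U,U'$,
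\begin{equation}\label{eq:comm}
\nabla\delta(U)[U']=\delta(\nabla U[U'])+\Gamma(U,U'),\qquad\nabla\delta(U)[E]=\delta(\nabla U[E]).
\end{equation}
Let $\cL Z=\nabla Z[E-Y]$ and $\theta=\delta(Y)$.

\begin{lemma}\label{lem:div}
For each $j\ge0$, we have $\cL^j\theta\prec\eta^{(j+1)/8}$.
\end{lemma}

\begin{proof}
Call a field $U$ \emph{tame} if for each $j\ge0$,
\[
\sup|\nabla^jU[B_1,\ldots,B_j]|\prec\kappa^j,\qquad
\sup\Big(\sum_g|\nabla^{j+1}U[E_g,B_1,\ldots,B_j]|^2\Big)^{1/2}\prec\eta^{-1}\kappa^j,
\]
the suprema being over $|B_i|\le1$. The field $Y$ is tame. To see this we may assume $\zeta<1/4$. The first bound then follows from \eqref{eq:duhamel} and $\|R\|\le2$. In the second, Duhamel's formula introduces $E_g$ only through one commutator $[E_g,M]$, with a complex matrix $M$ that does not depend on $g$. We have $\sum_g|[E_g,M]|^2\le CN|M|^2$ and $\sqrt N\kappa=\eta^{-1}$, which gives the bound. By the Leibniz rule, if $U$ and $U'$ are tame, then so are $\kappa^{-1}\nabla U[U']$ and $\kappa^{-1}\nabla U[E]$. In particular, $\kappa^{-j}\cL^jY$ is tame.

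Apply \eqref{eq:ibp} with $Z=\delta(U)^{2n-1}$, and then \eqref{eq:comm} and H\"older's inequality:
\begin{equation}\label{eq:moment}
\|\delta(U)\|_{L^{2n}}^2\le(2n-1)\,\big\|\delta(\nabla U[U])+\Gamma(U,U)\big\|_{L^n}.
\end{equation}
For tame $U$, we have $\Gamma(U,U)\prec\eta^{-2}$ and, trivially, $\delta(U)\prec N^2$. If $\delta(U)\prec r$ for all tame fields, then \eqref{eq:moment} improves this to $\delta(U)\prec\max(\eta^{-1},r^{1/2})$. After finitely many iterations, we get $\delta(U)\prec\eta^{-1}$ for all tame fields.

By Lemma~\ref{lem:trace} and $|Y|\prec\eta^{1/2}$, we have $\Gamma(Y,Y)\prec\eta^{1/4}$. Also $\delta(\nabla Y[Y])\prec\kappa/\eta$. So \eqref{eq:moment} gives $\theta\prec\eta^{1/8}$. For $j\ge1$, \eqref{eq:comm} gives
\[
\cL^j\theta=\delta(\cL^jY)-\sum_{i=0}^{j-1}\cL^{j-1-i}\,\Gamma(\cL^iY,Y).
\]
The first term is $\prec\kappa^j/\eta$. The trace part of $\Gamma$ contributes $\prec\eta^{1/4}$ if $j=1$, by Lemma~\ref{lem:trace}, and $\prec\eta^{-2}\kappa^{j-1}$ if $j\ge2$, by tameness. Since $\cL s_g^{(l)}=-s_g^{(l+1)}Y_g$, the other part of $\Gamma$ contributes boundedly many terms
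\[
\pm\sum_{g\in\Lambda}s_g^{(l-1)}\prod_{\nu=1}^l(\cL^{i_\nu}Y)_g,\qquad l\ge2,\quad\sum_\nu(i_\nu+1)=j+1.
\]
As $l\ge2$, such a term is at most $\max_g|s_g^{(l-1)}|\prod_\nu|\cL^{i_\nu}Y|$ in absolute value. This is $\prec\eta^{(j+1)/2}$, because $|\cL^iY|\prec\eta^{(i+1)/2}$ for all $i\ge0$. Each of these bounds is at most $\eta^{(j+1)/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $Z_0=\chi(2\zeta)$ and $u(y)=\bE[FZ_0]$, evaluated at $X(y)$. Since $Z_0=1$ w.o.p., $u(y)=\bE F(X(y))+O(N^{-D})$ for every $D$. If $Z$ is supported in $\{\zeta\le1/2\}$, then \eqref{eq:tangent} and \eqref{eq:ibp} give, conditionally on the labels and the rough entries,
\[
\frac d{dy}\bE[FZ]=\bE\big[Z\,\nabla F[Y]+F\,\nabla Z[E]\big]=\bE\big[F\,(\cL+\theta)Z\big].
\]
No derivative of $F$ remains. Iterating and averaging, we get $u^{(j)}(y)=\bE[F\,(\cL+\theta)^jZ_0]$. Where $\zeta<1/4$, the function $(\cL+\theta)^jZ_0$ is a bounded linear combination of products $\prod_\nu\cL^{i_\nu}\theta$ with $\sum_\nu(i_\nu+1)=j$. Lemma~\ref{lem:div} gives $(\cL+\theta)^jZ_0\prec\eta^{j/8}=N^{-j/320}$. Hence $u^{(j)}=O(N^{-j/400})$. Now apply \eqref{eq:swap} at each of the $O(N^2)$ positions.
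\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
Choose an even $n\ge400(D+2)$. Let $m_0(t),\ldots,m_n(t)$ be the moments that a variable $\xi$ must have for $\sqrt{1-t}\,\xi+\sqrt t\,Z$ to share $n$ moments with $\mu_1$, where $Z\sim\cN(0,1)$ is independent of $\xi$. They solve a triangular system. Thus $m_j(t)$ is continuous in $t$ and depends only on the first $j$ moments of $\mu_1$.

The Hankel matrix $(m_{i+j}(t))_{0\le i,j\le n/2}$ is positive definite at $t=0$, since $\mu_1$ has infinite support. It remains so for small $t$, and then, by Gaussian quadrature, some finitely supported law has these moments. Do the same for $\mu_2$ with $Z\sim\cN(0,2)$, and let $W^\circ$ have the two resulting laws. The noise in $X^*$ satisfies Assumption~\ref{as:noise} and shares $n$ moments with $W$, so Proposition~\ref{prop:many} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
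\begin{proof}[Proof of (a)]
Apply Theorem~\ref{thm:replace} to $W$ and $W'$, with $D=K$ and a common $t$. Choose $t$ so that no $\lambda_i$ equals $\sqrt{1-t}$. By construction, the two finitely supported ensembles still share $K$ off-diagonal and $K-2$ diagonal moments. After dividing by $\sqrt{1-t}$ and renaming, we must compare $\bE\bar F(A+H)$ for these two ensembles. Here no $\lambda_i$ equals $1$, and $\bar F(M)=\bE F(M+sG)$ for a fixed $s>0$. The function $\bar F$ is invariant under orthogonal conjugation, and differentiating the Gaussian density gives
\begin{equation}\label{eq:gauss}
|\nabla^j\bar F[B_1,\ldots,B_j]|\le C_j|B_1|\cdots|B_j|.
\end{equation}
We shall show that, for each $n$,
\begin{equation}\label{eq:sharp}
\partial_e^n\bar F(X(y))\prec N^{-n/2}.
\end{equation}
By \eqref{eq:swap}, the total error is then $O(N^\varepsilon)$ times $N^2N^{-(K+1)/2}+N\cdot N^{-(K-1)/2}$, which proves (a).

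Write $X=X(y)$ and $e=\{i,i'\}$. Let $v_a$ be the eigenvectors of $X$, and put $\omega_a=|v_a(i)|+|v_a(i')|$, so that $|E_{ab}|\le\omega_a\omega_b$. Choose $c_0\in(0,1)$ with $2+c_0<\lambda+1/\lambda$ for every eigenvalue $\lambda>1$ of $A$. Call $a$ an \emph{outlier} if $\ell_a>2+c_0$. By rigidity and interlacing, w.o.p.\ there are at most $k$ outliers and $\ell_N\ge-3$.

Let $Q(z)$ be the compression of $(z-H)^{-1}$ to the span of $u_1,\ldots,u_k$ and the coordinate vectors $i,i'$. The compression of $(z-X)^{-1}$ is $(1-Q(z)(X-H))^{-1}Q(z)$. For $-3\le\Re z\le2+c_0$ and $0\le\Im z\le1$, the numbers $|1-\lambda_jm(z)|$ are bounded away from $0$. By Proposition~\ref{prop:known}(b) and \eqref{eq:pert}, w.o.p.\ the inverse above exists and is bounded, both when $\Im z=N^{-1+3\varepsilon}$ and when $z\in[2+c_0/2,2+c_0]$. The second case shows that $X$ has no eigenvalue in this interval. The first shows, on taking imaginary parts, that
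\[
\max_{|I|=1/N}\ \sum_{a\text{ not an outlier},\ \ell_a\in I}\omega_a^2\prec N^{-1}.
\]
For an outlier, the identity $v_a=(\ell_a-H)^{-1}(X-H)v_a$, Proposition~\ref{prop:known}(b) and Assumption~\ref{as:signal} give $\omega_a\prec N^{-1/4}$.

Call a pair $(a,b)$ \emph{near} if $|\ell_a-\ell_b|\le1/N$ or both are outliers, and \emph{far} otherwise. The preceding bounds imply
\begin{equation}\label{eq:nearfar}
S:=1+\max_a\sum_{b:\,(a,b)\text{ far}}\frac{\omega_b^2}{|\ell_a-\ell_b|}\prec1,\qquad
\sum_{(a,b)\text{ near}}\omega_a^2\omega_b^2\prec N^{-1}.
\end{equation}
We now construct antisymmetric $\Omega_j$ and symmetric $Z_j$ such that, with $\Omega(z)=\sum_{j=1}^nz^j\Omega_j$,
\begin{equation}\label{eq:SW}
e^{\Omega(z)}(X+zE)e^{-\Omega(z)}=X+\sum_{j=1}^nz^jZ_j+O(z^{n+1})\qquad\text{as }z\to0.
\end{equation}
The coefficient of $z^j$ on the left is $[\Omega_j,X]+R_j$. Here $R_1=E$, and $R_j$ is a fixed linear combination of iterated commutators of matrices $\Omega_l$, $l<j$, with one of the matrices $E$ and $[\Omega_l,X]$, $l<j$. Put $(\Omega_j)_{ab}=(R_j)_{ab}/(\ell_a-\ell_b)$ on far pairs and $0$ on near pairs. Then $[\Omega_j,X]$ is the far part of $-R_j$, and $Z_j$ is the near part of $R_j$.

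Induction on $j$, using the definition of $S$ for each commutator, gives $|(R_j)_{ab}|\le C_jS^{j-1}\omega_a\omega_b$. By \eqref{eq:nearfar}, $\sqrt N|Z_j|\prec1$. Conjugation invariance, \eqref{eq:SW} and \eqref{eq:gauss} now show that the $n$th derivative of $z\mapsto\bar F(X+zE)$ at $0$ is $\prec1$. This is \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of (b)]
Both $\tr X=N^{-1/2}\sum_iW_{ii}$ and $\tr X^2=2N^{-1}\sum_{i<j}W_{ij}^2+N^{-1}\sum_iW_{ii}^2$ are sums of independent variables. The moduli of their characteristic functions at $1$ have positive limits.

If the diagonal moments of order $K-1$ differ, the cumulant expansion gives
\[
\frac{\bE e^{\ii\tr X}}{\bE e^{\ii\tr X'}}=1+(c+o(1))N^{1-(K-1)/2}
\]
with a complex $c\ne0$. Otherwise, let $l=(K+1)/2$. The cumulants of the squared entries agree below order $l$, and those of order $l$ differ off the diagonal. The corresponding ratio for $\tr X^2$ is therefore $1+(c+o(1))N^{2-l}$ with $c\neq0$. In both cases, a bounded function of the spectrum has expectations that differ by a quantity of order $N^{(3-K)/2}$.
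\end{proof}

\subsection{Proofs of Theorem~\ref{thm:contig} and Corollary~\ref{cor:selection}}
\begin{proof}[Proof of Theorem~\ref{thm:contig}]
By Theorem~\ref{thm:replace}, it suffices to prove the inequality in (b) with $X^*$ in place of $X$, and the same inequality with $X^*$ and $X'$ exchanged.

\emph{The coupling.} For a small fixed $T>0$, the matrix $X^*$ has the law of $X_T$, where
\[
X_s=e^{-s/2}X_0+\sqrt{1-e^{-s}}\,G,\qquad X_0=e^{T/2}A+H_0.
\]
Here $\sqrt NH_0$ is a Wigner matrix, independent of $G$, whose entry laws are finitely supported laws convolved with non-degenerate Gaussians. We take $T$ so small that $e^{T/2}\lambda<1$ for every eigenvalue $\lambda<1$ of $A$ or $A'$. Define $X_s'$ in the same way from $A'$ and a GOE matrix. Let $k$ now be the larger of the two ranks.

The spectra of $X_s$ and $X'_s$ have the laws of solutions $x(s)$ and $x'(s)$ of Dyson's equation
\[
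dx_i=\sqrt{2/N}\,db_i+\Big(\frac1N\sum_{j\ne i}\frac1{x_i-x_j}-\frac{x_i}2\Big)ds,
\]
which has a unique strong solution with no collisions at positive times \cite[Section 4.3]{AGZ}. As in \cite{BEYY}, drive both solutions by the same Brownian motions. Then $v=x-x'$ satisfies
\[
\dot v_i=\frac1N\sum_{j\ne i}c_{ij}(v_j-v_i)-\frac{v_i}2,\qquad c_{ij}=\frac1{(x_i-x_j)(x_i'-x_j')}>0.
\]
Thus $\|v(s)\|_\infty$ is non-increasing, and $\mathcal E=N\sum_iv_i^2$ satisfies
\begin{equation}\label{eq:energy}
-\dot{\mathcal E}\ge\sum_{i\ne j}c_{ij}(v_i-v_j)^2.
\end{equation}

\emph{Good times.} For $r\ge1$, call $s\in[0,T/2]$ \emph{good} if:
\begin{enumerate}
\item[(i)] $x_i(s)$ and $x_i'(s)$ are within $N^{-3/5}$ of $\gamma_i$ for all $i>k$;
\item[(ii)] $|\sum_i(f(x_i(s))-f(x_i'(s)))|\le r\|f\|_{C^{10}}$ for all smooth $f$ supported in $[-3,3]$;
\item[(iii)] $\sqrt N\|v(s)\|_\infty\le r$.
\end{enumerate}
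We claim that each $s$ is good with probability at least $1-Ce^{-cr^2}-CN^{-D}$. Condition (i) holds w.o.p.\ by rigidity and interlacing.

The entry laws of $\sqrt NH_0$ satisfy a logarithmic Sobolev inequality \cite{Zim}. Lipschitz functions of the entries therefore have dimension-free sub-Gaussian concentration. This applies to $\tr f(X_s)$, with Lipschitz constant $C\|f'\|_\infty$, and to $\sqrt N\ell_i(X_0)$, with constant $C$. For $f$ supported in $[-\pi,\pi]$, Proposition~\ref{prop:known}(c) and the Helffer--Sj\"ostrand formula give $|\bE\tr f(X_s)-N\int f\,d\varrho|\le C\|f\|_{C^7}$, since the spikes change the trace by at most $C\|f'\|_\infty$. Hence $\tr f(X_s)-N\int f\,d\varrho$ has sub-Gaussian norm at most $C\|f\|_{C^7}$. Expand the function in (ii) in a Fourier series on $[-\pi,\pi]$, and multiply each term by a fixed cut-off equal to $1$ on $[-3,3]$. Since $\sum_j(1+|j|)^{7-10}<\infty$, the smallest $r$ for which (ii) holds has bounded sub-Gaussian norm.

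It suffices to check (iii) at time $0$. Put $A_0=e^{T/2}A$ and $z=2+N^{-3/5}$. W.o.p., $z>\|H_0\|$, and then $X_0$ has as many eigenvalues above $z$ as $A_0^{1/2}(z-H_0)^{-1}A_0^{1/2}$ has above $1$. By Proposition~\ref{prop:known}(b), this number is w.o.p.\ $k_+=\#\{i:\lambda_i\ge1\}$. The same holds for $X'_0$, so $v_i(0)=O(N^{-3/5})$ w.o.p.\ for $i>k_+$. For $i\le k_+$, Proposition~\ref{prop:known}(d) and concentration show that $\sqrt Nx_i(0)$ and $\sqrt Nx_i'(0)$ are sub-Gaussian around the same point. This proves the claim.

\emph{Decay of $\mathcal E$.} Fix a good time and an integer $1\le J\le N^{1/2}$. Divide $\{k+1,\ldots,N\}$ into $J$ blocks of consecutive indices of nearly equal size. Within a block $\mathcal B$, the $\gamma_i$ span a length $O(J^{-2/3})$, so $c_{ij}\ge cJ^{4/3}$ by (i).

Since $\gamma_i-\gamma_{i+1}\ge c/N$, there is a function $f$ supported in $[-3,3]$, with $\|f\|_\infty\le C$ and $\|f\|_{C^{10}}\le CJ^9$, whose derivative has the following properties on $[-5/2,5/2]$. It takes values in $[0,1]$, equals $1$ within $N^{-3/5}$ of the $\gamma_i$ in the middle third of $\mathcal B$, and vanishes within $N^{-3/5}$ of the $\gamma_i$ with $i\notin\mathcal B$. Then
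\[
\sum_{i>k}(f(x_i)-f(x_i'))=\sum_{i\in\mathcal B}w_iv_i,\qquad 0\le w_i\le1,\quad\sum_{i\in\mathcal B}w_i\ge cN/J.
\]
By (ii), the weighted mean $\bar v=\sum w_iv_i/\sum w_i$ is $O(J^{10}r/N)$. Jensen's inequality gives
\[
N\sum_{i\in\mathcal B}(v_i-\bar v)^2\le CJ\sum_{i,j\in\mathcal B}(v_i-v_j)^2\le CJ^{-1/3}\sum_{i\ne j\in\mathcal B}c_{ij}(v_i-v_j)^2.
\]
Sum over the blocks, and use (iii) for $i\le k$. By \eqref{eq:energy}, the quantity $\mathcal Z=\mathcal E/r^2$ satisfies
\[
\mathcal Z\le-C_1J^{-1/3}\dot{\mathcal Z}+C_1J^{20}.
\]
At a good time, $\mathcal Z=O(N)$ by (i) and (iii). If $\mathcal Z\ge2C_1$, we may thus take $J=\lfloor(\mathcal Z/2C_1)^{1/20}\rfloor$, and we get $\dot{\mathcal Z}\le-c\mathcal Z^{1+1/60}$. Moreover, $\mathcal Z$ is non-increasing at all times. If the good times have measure at least $T/4$, it follows that $\mathcal Z(T/2)\le C$. By Markov's inequality,
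\begin{equation}\label{eq:tail}
\bP(\mathcal E(T/2)>Cr^2)\le Ce^{-cr^2}+CN^{-D}.
\end{equation}

\emph{The last half of the time.} Given $x(T/2)$, the vector $x(T)$ has the law of the spectrum of $e^{-T/4}\mathrm{diag}(x(T/2))+\sqrt{1-e^{-T/2}}\,G$, and likewise for $x'$. These two Gaussian matrices have the same covariance, and the squared Mahalanobis distance between their means is at most $\mathcal E(T/2)/T$. Their likelihood ratio thus has second moment at most $e^{\mathcal E(T/2)/T}$. The Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
\bP(x(T)\in B)\le e^{C_2r^2}\bP(x'(T)\in B)^{1/2}+Ce^{-cr^2}+CN^{-D}.
\]
Choose $r$ so that $e^{C_2r^2}=\bP(x'(T)\in B)^{-1/4}$, letting $r\to\infty$ if this probability is zero. This proves the required inequality, which is trivial if the choice gives $r<1$. The argument is symmetric in $x$ and $x'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
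For (a), apply Theorem~\ref{thm:contig}(a) with $A'=A$ to the event $\{\hat k\ne k\}$. For (b), Theorem~\ref{thm:contig}(b) with $D=2$ shows that the error probabilities are summable, and the Borel--Cantelli lemma applies. In (c), the laws of the two spectra are both mutually contiguous with that of $\ell(A+\sigma G)$, hence with each other. The event $\{\hat k=k\}$ cannot have probability tending to $1$ under one of them and to $0$ under the other.
\end{proof}

\end{document}
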